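# The Price of a Sparse Basis for the Splitting Preconditioner

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Splitting preconditioner for interior point methods is built from a basis of the constraint matrix, which should be both sparse and well conditioned. We determine how far these aims can be reconciled in polynomial time. Suppose that the numbers of nonzeros of the $n$ columns lie within a factor $K$ of each other, and that some basis gives condition number at most $\Lambda$. For each fixed integer $L\ge1$, we find a basis with condition number at most $\mathrm{poly}(n)\Lambda^{L}$ and at most $\rho_L(K)$ times the nonzeros of the sparsest basis meeting the target $\Lambda$. Here $\rho_L(K)$ is the worst ratio by which the mean of a distribution on $[1,K]$ must grow when it is rounded up to $L$ values, one of which is $K$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no smaller constant is possible, for any $L$ and any rational $K>1$. If conditioning is measured by the largest eigenvalue of the preconditioned matrix, the same holds with exponent $L-1$. In particular, when that eigenvalue may exceed its target by a polynomial factor, the best sparsity ratio is $\rho_2(K)\sim\sqrt{K/2}$.

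**Keywords:** Interior Point Method, Splitting preconditioner, sparse basis, hardness of approximation.

## 1 INTRODUCTION

Each iteration of an interior point method for linear programming solves a system with matrix $A\Theta A^T$, where $A$ is $m\times n$ and the diagonal matrix $\Theta$ becomes badly scaled near the optimum. The Splitting preconditioner of [16] replaces this matrix by the contribution of $m$ independent columns of $A$. It is the second phase of the hybrid method of [4], and its performance depends on the choice of those columns.

Several rules for this choice are known. Orderings that combine $\Theta$ with the column norms are used in [16, 20]. It is proved in [14] that the maximum weight basis gives a condition number bounded independently of $\Theta$. Bases of locally maximal volume, which go back to [12] and are used in [19], give a bound that is also independent of $A$.

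Heredia, Castro and Oliveira [11] build sparsity into the ordering. They scan the columns by decreasing $\theta_j^{1/2}/\operatorname{nnz}(A_j)$, where $\operatorname{nnz}$ counts nonzero entries, and prove that a bound independent of $\Theta$ survives. Their theorem shows what the preference for sparse columns may cost, while its benefit is assessed by experiments. This suggests the question studied here: *if a sparse and well conditioned basis exists, how sparse and how well conditioned a basis can be found?*

The related literature does not settle this question. Selecting a well conditioned submatrix is NP-hard [6]. Selection with costs is studied in sensor placement, by a greedy heuristic [7], and in experimental design. The rounding theorems with costs in [13] need a budget larger than $m$ times the largest cost, which places no restriction on a basis. The scheme of [5] for matroid constraints takes time exponential in $m$. Heuristics for bases with sparse inverses are given in [17]. We know of no earlier approximation threshold for the present problem.

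Suppose that the column counts lie within a factor $K$ of each other, so that every basis is trivially within a factor $K$ of the sparsest. We compare with the sparsest basis whose condition number is at most a given $\Lambda$. Theorem 4.1 shows that accepting $\mathrm{poly}(n)\Lambda^L$, for a fixed integer $L$, reduces the factor $K$ to a constant $\rho_L(K)\le K^{1/L}$. The method keeps the idea of [11], which is to penalize $\theta_j$ by a function of $\operatorname{nnz}(A_j)$. It uses a step function computed from the data, followed by column exchanges. Our main result, Theorem 5.1, shows that no polynomial time method attains a smaller constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Section 2 states the problem and Section 3 studies $\rho_L(K)$. The algorithm is given in Section 4 and its optimality is proved in Section 5.

## 2 THE SPLITTING PRECONDITIONER AND THE SPARSITY OF ITS BASIS

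Let $A\in\mathbb R^{m\times n}$ have full row rank and no zero column, and let $\Theta=\operatorname{diag}(\theta_j)$ be positive definite. Inputs to algorithms are rational. For $S\subseteq\{1,\dots,n\}$ write

$$v_j=\theta_j^{1/2}A_j,\qquad M_S=\sum_{j\in S}v_jv_j^T,\qquad M=A\Theta A^T .$$

A *basis* is a set $\mathcal B$ of $m$ indices with $A_{\mathcal B}$ nonsingular, and $\mathcal N$ is its complement. The Splitting preconditioner is $P=A_{\mathcal B}\Theta_{\mathcal B}^{1/2}$, and

$$P^{-1}MP^{-T}=I+WW^T,\qquad W=P^{-1}A_{\mathcal N}\Theta_{\mathcal N}^{1/2}. \tag{2.1}$$

Let $\kappa(\mathcal B)$ be the condition number of (2.1) and $\lambda(\mathcal B)$ its largest eigenvalue. Thus $\lambda(\mathcal B)$ is the least $\lambda$ with $M\preceq\lambda M_{\mathcal B}$. We have $\kappa(\mathcal B)\le\lambda(\mathcal B)$, with equality if $n<2m$. The estimates of [11, 14] are obtained through $\lambda$, so we treat both measures.

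Call $z_j=\operatorname{nnz}(A_j)$ the *count* of column $j$, and call $\max z_j/\min z_j$ the *spread* of $A$. Put $\operatorname{nnz}(\mathcal B)=\sum_{j\in\mathcal B}z_j$. For $\Lambda\ge1$ define

$$\mathrm{OPT}_\lambda(\Lambda)=\min\{\operatorname{nnz}(\mathcal B):\lambda(\mathcal B)\le\Lambda\}.$$

A *$(\rho,\gamma)$-algorithm for $\lambda$* is a polynomial time algorithm, possibly randomized, with the following property for some constant $d$. Given $A,\Theta,\Lambda$ with $\mathrm{OPT}_\lambda(\Lambda)<\infty$, it returns with probability at least $2/3$ a basis such that

$$\operatorname{nnz}(\mathcal B)\le\rho\,\mathrm{OPT}_\lambda(\Lambda)\qquad\text{and}\qquad\lambda(\mathcal B)\le n^d\Lambda^\gamma. \tag{2.2}$$

We define $\mathrm{OPT}_\kappa$ and $(\rho,\gamma)$-algorithms for $\kappa$ in the same way.

## 3 ROUNDING THE COLUMN COUNTS

Let $K>1$. For a finite set $T$ write $\lceil c\rceil_T=\min\{t\in T:t\ge c\}$. For a random variable $c$ with values in $[1,K]$ define

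$$S_L(c)=\inf\big\{\mathbb E\lceil c\rceil_T:\ K\in T\subset[1,K],\ |T|\le L\big\},\qquad \rho_L(K)=\sup_c\frac{S_L(c)}{\mathbb Ec}. \tag{3.1}$$

**Proposition 3.1.**

*(i) $\rho_1(K)=K$, and $\rho_2(K)$ is the root in $(1,K)$ of $(1-1/\rho)e^{1/\rho}=1-1/K$. Hence $\rho_2(K)\sim\sqrt{K/2}$ as $K\to\infty$.*

*(ii) $(L+K^{1/L})/(L+1)\le\rho_L(K)\le K^{1/L}$.*

*(iii) Fix $\rho>1$ and define $R>1$ by $(R-1)/\ln R=\rho$. As $K\to\infty$, the least $L$ with $\rho_L(K)\le\rho$ is $(1+o(1))\ln K/\ln R$.*

**Proof.** (i) The first claim is immediate. The function $(1-u)e^u=1-u^2/2+O(u^3)$ decreases from $1$ to $0$ on $[0,1]$ and exceeds $1-1/K$ at $u=1/K$. This gives the root $\rho$ and its asymptotics. The equation for $\rho$ says that

$$\int_1^{K/\rho}\frac{dt}{K-t}=\frac1\rho .$$

Draw $t$ with density $\rho/(K-t)$ on $[1,K/\rho]$ and take $T=\{t,K\}$. For a fixed $c\le K/\rho$, the mean of $\lceil c\rceil_T$ is $K-\rho(K/\rho-c)=\rho c$. For larger $c$ it is $K\le\rho c$. Thus $\rho_2(K)\le\rho$.

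Conversely, let $c$ have distribution function $F(t)=(K-K/\rho)/(K-t)$ on $[1,K/\rho]$, with an atom at $1$. Every $T=\{t,K\}$ gives $\mathbb E\lceil c\rceil_T=K-(K-t)F(t)\ge K/\rho$. On the other hand, $\mathbb Ec=K/\rho-\int_1^{K/\rho}F=K/\rho^2$.

(ii) For the upper bound take $T=\{K^{i/L}:1\le i\le L\}$. For the lower bound let $c=K^{i/L}$ with probability proportional to $K^{-i/L}$, for $0\le i\le L$. These $L+1$ values contribute equally to $\mathbb Ec$, and every admissible $T$ rounds one of them up by a factor at least $K^{1/L}$.

(iii) We use geometric rounding with a random offset, a standard device, see for example [9]. Let $L\ge2$ and $Q=K^{1/(L-1)}$, and let $U$ be uniform on $[0,1)$. With $T=\{K\}\cup\{Q^{i+U}:0\le i\le L-2\}$, the mean of $\lceil c\rceil_T$ is at most $c(Q-1)/\ln Q$ for each fixed $c$.

For a lower bound, let $\Pr(c>t)=1/t$ for $1\le t<K$, so that $\mathbb Ec=1+\ln K$. For thresholds $t_1\le\dots\le t_L=K$ and $t_0=1$, we have $\mathbb E\lceil c\rceil_T=1+\sum_{i=1}^L(t_i/t_{i-1}-1)$. By the inequality of arithmetic and geometric means,

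$$\frac{1+L(K^{1/L}-1)}{1+\ln K}\le\rho_L(K)\le\frac{Q-1}{\ln Q}.$$

If $L\sim\ln K/\ln R'$, both bounds tend to $(R'-1)/\ln R'$, which is strictly increasing in $R'$. Since $\rho_L(K)$ is nonincreasing in $L$, the claim follows. □

## 4 A NEW CHOICE OF THE BASIC INDICES

### 4.1 A lower bound for the counts of a well conditioned basis

Fix $\Lambda\ge1$ and write $M_{\le t}=\sum_{z_j\le t}v_jv_j^T$. For $i=1,\dots,m$, let $p_i$ be the least count $t$ such that

$$\Lambda M_{\le t}-M\ \text{ has at least } i \text{ nonnegative eigenvalues.} \tag{4.1}$$

The largest count always qualifies. The $p_i$ are obtained from the inertia of at most $n$ rational matrices.

For a positive nonincreasing function $w$, let $M^w$, $M^w_S$ and $\lambda_w$ be the objects of Section 2 with $\theta_j$ replaced by $\theta_jw(z_j)$. Comparing quadratic forms gives

$$\lambda(\mathcal B)\le\lambda_w(\mathcal B)\,\frac{\max_jw(z_j)}{\min_jw(z_j)}. \tag{4.2}$$

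**Lemma 4.1.** *Let $z_{(1)}\le\dots\le z_{(m)}$ be the counts of a basis $\mathcal B$. For every $i$:*

*(i) if $\lambda(\mathcal B)\le\Lambda$, then $z_{(i)}\ge p_i$;*

*(ii) $w(p_i)\le\Lambda\,\lambda_w(\mathcal B)\,w(z_{(i)})$.*

*In particular, $\sum_ip_i\le\mathrm{OPT}_\lambda(\Lambda)$.*

**Proof.** Order the columns of $\mathcal B$ by their counts.

(i) The vectors $y$ orthogonal to the last $m-i$ columns form a space of dimension $i$. On it, $y^TMy\le\Lambda y^TM_{\mathcal B}y\le\Lambda y^TM_{\le z_{(i)}}y$. Hence $t=z_{(i)}$ satisfies (4.1).

(ii) There is a space of dimension $i$ on which $y^TMy\le\Lambda y^TM_{\le p_i}y$. On this space,

$$w(p_i)\,y^TMy\le\Lambda\,y^TM^wy. \tag{4.3}$$

It contains some $y\ne0$ orthogonal to the first $i-1$ columns of $\mathcal B$. For this vector,

$$y^TM^wy\le\lambda_w(\mathcal B)\,y^TM^w_{\mathcal B}y\le\lambda_w(\mathcal B)\,w(z_{(i)})\,y^TMy .$$

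Combining the two inequalities proves (ii). □

The lemma already gives a sparsity guarantee for the basis of [11], which is the maximum weight basis for $w(t)=t^{-2}$. Each column is a combination of basic columns of no smaller weight, so $\lambda_w(\mathcal B)\le\|A_{\mathcal B}^{-1}A\|_F^2$, as in [14]. Therefore that basis satisfies

$$\operatorname{nnz}(\mathcal B)\le\|A_{\mathcal B}^{-1}A\|_F\sqrt\Lambda\ \mathrm{OPT}_\lambda(\Lambda)\qquad\text{for every }\Lambda\ge1. \tag{4.4}$$

### 4.2 Step weights

Put $\omega=1+2m(n-m)$.

> **Algorithm 1:** Basic indices from step weights.
>
> **input:** $A$, $\Theta$, a target $\Lambda\ge1$ and an integer $L\ge1$.
> **output:** a basis $\mathcal B$.
>
> 1. Compute $p_1,\dots,p_m$ from (4.1).
> 2. Among the sets $T=\{t_1<t_2<\cdots\}$ of at most $L$ counts that contain the largest count, find one minimizing $\sum_i\lceil p_i\rceil_T$.
> 3. Set $w(t)=(2\omega\Lambda)^{1-\ell}$ when $\lceil t\rceil_T=t_\ell$.
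> 4. Start from any basis $\mathcal B$. While exchanging one index more than doubles $\det M^w_{\mathcal B}$, make such an exchange.

**Theorem 4.1.** *Let $A$ have spread at most $K$, and let $L\ge1$. The following bases can be found in deterministic polynomial time.*

*(i) If $\mathrm{OPT}_\lambda(\Lambda)<\infty$, a basis with*
$$\operatorname{nnz}(\mathcal B)\le\rho_L(K)\,\mathrm{OPT}_\lambda(\Lambda),\qquad\lambda(\mathcal B)\le\omega(2\omega\Lambda)^{L-1}.$$

*(ii) If $\mathrm{OPT}_\kappa(\Lambda)<\infty$, a basis with*
$$\operatorname{nnz}(\mathcal B)\le\rho_L(K)\,\mathrm{OPT}_\kappa(\Lambda),\qquad\kappa(\mathcal B)\le m\omega\Lambda\,(2n\omega\Lambda)^{L-1}.$$

*If $A$ has at most $L$ distinct counts, $\rho_L(K)$ can be replaced by $1$.*

**Proof.** (i) Run Algorithm 1. Step 2 is a dynamic program over the sorted counts. The determinants in Step 4 are positive rationals of polynomial bit length, so there are polynomially many exchanges.

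At termination, Cramer's rule shows that each entry of the matrix $W$ of (2.1), formed with the weighted scaling, has square at most $2$. Thus $\lambda_w(\mathcal B)\le\omega$, and (4.2) gives the bound on $\lambda(\mathcal B)$.

If $z_{(i)}>\lceil p_i\rceil_T$ for some $i$, then $w(p_i)\ge2\omega\Lambda\,w(z_{(i)})$, contrary to Lemma 4.1(ii). Hence

$$\operatorname{nnz}(\mathcal B)\le\sum_i\lceil p_i\rceil_T\le\rho_L(K)\sum_ip_i\le\rho_L(K)\,\mathrm{OPT}_\lambda(\Lambda). \tag{4.5}$$

The middle inequality is (3.1) for $c=p_i/\min_jz_j$ with $i$ uniform. Restricting the thresholds to counts loses nothing, since each can be lowered to the largest count not exceeding it. If there are at most $L$ counts, then $\lceil p_i\rceil_T=p_i$ for all $i$.

(ii) For each value $s$ among the numbers $v_j^TM^{-1}v_j$, let $F=\{j:v_j^TM^{-1}v_j\le s\}$. If $M_F\succeq(s/\Lambda)M$, run Algorithm 1 on the columns in $F$ with target $n\Lambda$. Return the sparsest basis found.

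We have $v_jv_j^T\preceq sM$ for $j\in F$. So every basis found satisfies

$$\frac{s}{\Lambda\,\omega(2n\omega\Lambda)^{L-1}}\,M\preceq M_{\mathcal B}\preceq msM,$$

which gives the bound on $\kappa$.

Now let $\mathcal B^*$ attain $\mathrm{OPT}_\kappa(\Lambda)$, and take $s=\max_{j\in\mathcal B^*}v_j^TM^{-1}v_j$. The largest eigenvalue of $M^{-1}M_{\mathcal B^*}$ is at least $s$, so $M_{\mathcal B^*}\succeq(s/\Lambda)M$. Since $\mathcal B^*\subseteq F$, this $s$ passes the test. Moreover $M_F\preceq nsM\preceq n\Lambda M_{\mathcal B^*}$, so $\mathcal B^*$ meets the target of that run. Part (i) completes the proof. □

### 4.3 A randomized variant

The degree of the polynomial factor in Theorem 4.1(i) grows with $L$. This can be avoided by *volume sampling*, which draws $\mathcal B$ with probability proportional to $\det M^w_{\mathcal B}$. It takes polynomial time and satisfies, see [3, 8],

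$$\Pr(j\in\mathcal B)=w(z_j)\,v_j^T(M^w)^{-1}v_j,\qquad\mathbb E\,(M^w_{\mathcal B})^{-1}\preceq(n-m+1)(M^w)^{-1}. \tag{4.6}$$

**Proposition 4.1.** *Let $A$ have spread at most $K$, and draw $\mathcal B$ by volume sampling.*

*(i) For the weights $w(t)=t^{-2}$ of [11], we have $\mathbb E\lambda(\mathcal B)\le mnK^2$, and $\mathbb E\operatorname{nnz}(\mathcal B)\le2\sqrt\Lambda\,\mathrm{OPT}_\lambda(\Lambda)$ for every $\Lambda\ge1$.*

*(ii) Let $0<\varepsilon\le1$, and use the weights of Algorithm 1 with $K\Lambda/\varepsilon$ in place of $2\omega\Lambda$. Then $\mathbb E\lambda(\mathcal B)\le mn(K\Lambda/\varepsilon)^{L-1}$ and $\mathbb E\operatorname{nnz}(\mathcal B)\le(\rho_L(K)+\varepsilon)\,\mathrm{OPT}_\lambda(\Lambda)$.*

**Proof.** By (4.6), $\mathbb E\lambda_w(\mathcal B)\le\mathbb E\operatorname{tr}((M^w_{\mathcal B})^{-1}M^w)\le mn$. With (4.2) this gives both bounds on $\lambda$.

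The expected number of basic columns with count at least $t$ is $\operatorname{tr}((M^w)^{-1}Y)$, where $Y=\sum_{z_j\ge t}w(z_j)v_jv_j^T$. We have $Y\preceq M^w$ and $Y\preceq w(t)M$. By (4.3), the $i$-th largest eigenvalue of $M^{-1}M^w$ is at least $w(p_i)/\Lambda$. Evaluate the trace in a basis that diagonalizes the forms $M$ and $M^w$, and integrate over $t$. This gives

$$\mathbb E\operatorname{nnz}(\mathcal B)\le\sum_{i=1}^m\int_0^{\max z_j}\min\Big\{1,\frac{\Lambda w(t)}{w(p_i)}\Big\}\,dt .$$

In case (i) the integral is at most $2\sqrt\Lambda\,p_i$. In case (ii) it is at most $\lceil p_i\rceil_T+(\varepsilon/K)\max z_j\le\lceil p_i\rceil_T+\varepsilon p_i$. We conclude as in (4.5). □

## 5 OPTIMALITY OF THE TRADE-OFF

**Theorem 5.1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(i) Let $K>1$ be rational, $L\ge1$ and $1\le\rho<\rho_L(K)$. There is $\varepsilon_0>0$ such that, on matrices of spread at most $K$, there is no $(\rho,L-1+\varepsilon_0)$-algorithm for $\lambda$ and no $(\rho,L+\varepsilon_0)$-algorithm for $\kappa$.*

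*(ii) Let $N\ge2$. On matrices with at most $N$ distinct counts, there is no $(1,\gamma)$-algorithm for $\lambda$ with $0\le\gamma<N-1$, and none for $\kappa$ with $0\le\gamma<N$.*

*For any fixed integer $t\ge1$, this remains true when $\Theta=I$, all counts are at most $m^{1/t}$, and $\Lambda$ and the entries of $A$ are integers bounded by a polynomial in $n$. The degree of that polynomial depends on the constant $d$ in (2.2).*

The proof constructs columns that carry a small signal hidden by random noise. A solution of a labelling problem tells us how to cancel the noise with few extra columns. If no good labelling exists, every basis behaves like a random matrix with graded entries. A dual solution of the rounding problem (3.1) supplies a grading that makes all sparse bases of this kind ill conditioned.

### 5.1 Parameters from the rounding problem

We need rational numbers $1\le c_1<\dots<c_N=K$, positive rational probabilities $\mu_i$, and rationals $\alpha_i$ and $\beta>0$. With $\bar c=\sum\mu_ic_i$ and $\bar\alpha=\sum\mu_i\alpha_i$, they must satisfy

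$$\sum_{r\le i}\mu_r(\alpha_r-c_i)_+\le\beta\quad(1\le i\le N), \tag{5.1}$$

$$\rho\,\bar c<\min\{K,\ \bar\alpha-\gamma\beta\}. \tag{5.2}$$

When the measure is $\lambda$, we also require

$$\alpha_i\le K\quad(1\le i\le N). \tag{5.3}$$

Sections 5.2 to 5.4 show that such parameters exclude a $(\rho,\gamma+\varepsilon_0)$-algorithm, for some $\varepsilon_0>0$, on matrices whose counts are proportional to $c_1,\dots,c_N$.

**Lemma 5.1.** *Such parameters exist in the setting of Theorem 5.1(i), with $\gamma=L-1$ for $\lambda$ and $\gamma=L$ for $\kappa$. They also exist in the setting of Theorem 5.1(ii), with $\rho=1$ and $K=N$.*

**Proof.** For (ii), take $c_i=i$, $\mu_i=\beta=1/N$ and $\alpha_i=i+1$, except that $\alpha_N=N$ when the measure is $\lambda$. Then (5.1) holds, and $\bar\alpha-\bar c$ equals $(N-1)\beta$ for $\lambda$ and $N\beta$ for $\kappa$.

For (i), choose $c$ with $S_L(c)>\rho\,\mathbb Ec$. Round $c$ up to a fine rational grid containing $K$, and perturb the probabilities to make them rational and positive. The strict inequality persists. This defines $c_i$ and $\mu_i$.

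Consider the following relaxation of a location problem on a line (see [10] for such problems), with variables $x_{ri}\ge0$ for $r\le i$ and $y_i\ge0$ for $i<N$:

$$\min\sum_{r\le i}\mu_rc_ix_{ri}\quad\text{s.t.}\quad\sum_{i\ge r}x_{ri}=1,\qquad x_{ri}\le y_i\ \ (i<N),\qquad\sum_{i<N}y_i\le L-1 .$$

Its value is at least $S_L(c)$. To see this, place half-open intervals of lengths $y_1,\dots,y_{N-1}$ consecutively from $0$, and draw $U$ uniformly from $[0,1)$. Let $T$ consist of $K$ and those $c_i$ whose interval meets $U+\mathbb Z$. Then $|T|\le L$, and for $r\le i<N$,

$$\Pr(\lceil c_r\rceil_T\le c_i)=\min\{1,y_r+\dots+y_i\}\ge x_{rr}+\dots+x_{ri}.$$

So the mean of $\lceil c_r\rceil_T$ is at most $\sum_ic_ix_{ri}$, as required.

The dual program maximizes $\bar\alpha-(L-1)\beta$ subject to (5.1) and (5.3). A rational optimal solution has $\alpha_N=K$ and $\bar\alpha-(L-1)\beta\ge S_L(c)>\rho\bar c$. It has $\beta>0$, since $\beta=0$ would force $\alpha_i\le c_i$ for all $i$. As $S_L(c)\le K$, this settles the case of $\lambda$.

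For $\kappa$, replace $\alpha_N$ by $K+\beta/\mu_N$. This preserves (5.1) and increases $\bar\alpha$ by $\beta$. □

Fix such parameters. Choose, in this order, positive rationals $\eta,\varepsilon,\tau,\zeta\le1/4$, with $1/\tau$ an integer, such that $C=\rho(1+2\eta)\bar c$ satisfies $C<K$ and

$$C+(\gamma+3\varepsilon)\beta\le\bar\alpha,\qquad\tau\max_i|\alpha_i|\le\beta\varepsilon,\qquad\zeta(\gamma+\varepsilon)\le\tau\varepsilon. \tag{5.4}$$

Put $H=4N/\zeta$ and $\xi=\zeta\eta^2/(2H^2)$.

### 5.2 Linear dependencies from Label Cover

An instance of Label Cover is a bipartite graph in which each edge has a nonempty set of allowed pairs of labels from an alphabet $\Sigma$. We use the following consequence of [2, 18]. For every $\xi>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish two cases:

- YES: some labelling of the vertices gives an allowed pair on every edge.
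- NO: every labelling does so on at most a fraction $\xi$ of the edges.

Encoding labellings by linear dependencies goes back to [1].

Take an instance with $E$ edges and no isolated vertex. Until the end of Section 5, $m$ and $n$ are the dimensions of an auxiliary matrix $V$. Let $m$ be a constant multiple of $E$ for which $\eta\mu_im/E$, $c_im$ and $\tau m$ are all integers. Split the rows $1,\dots,m$ into consecutive intervals $I_1,\dots,I_N$ of lengths $\mu_im$, and let $h_i=\max I_i$.

At *level* $i$, repeat each edge $\mu_im/E$ times and identify the resulting edges with the rows in $I_i$. Let $\deg_i(u)$ be the degree of a vertex $u$ in this multigraph. For each vertex $u$ and label $\pi$ create a *cell* $(i,u,\pi)$, which is a block of $d_{iu}=\eta\deg_i(u)$ coordinates. Add $m$ coordinates that lie in no cell, and let $D$ be the total number of coordinates.

Each column $j$ has a level and two vectors $a_j\in\mathbb Z^D$ and $b_j\in\mathbb Z^m$. There are three kinds of column, and $n$ is their total number.

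- *Edge columns.* For each edge $x=uv$ in $I_i$ and each allowed pair $(\pi,\pi')$, there is one column of level $i$. It belongs to the cells $(i,u,\pi)$ and $(i,v,\pi')$, and $b_j=e_x$.
- *Auxiliary columns.* Each cell $(i,u,\pi)$ has $d_{iu}$ columns of level $i$ that belong only to it. They have $b_j=0$.
- *Anchor columns.* There are $m$ of these, all of level $N$. Their vectors $a_j$ are the unit vectors of the $m$ extra coordinates, and their vectors $b_j$ are $2n^2e_1,\dots,2n^2e_m$.

Thus $m\le D\le n=O(m)$.

In a cell with $d_{iu}$ coordinates, assign to its columns vectors with entries in $\{0,\dots,2n\}$, so that any $d_{iu}$ of them are independent and the auxiliary columns receive the unit vectors. To do this, take a Vandermonde matrix with distinct nodes modulo a prime in $(n,2n]$, reduce its first $d_{iu}$ columns to the identity, and lift it to the integers. For an edge or auxiliary column, $a_j$ consists of these vectors in its cells and zeros elsewhere. Every $a_j$ is nonzero, and $\|a_j\|_1\le2n^2$.

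**Lemma 5.2.** *In the NO case, let $\mathcal B$ be a set of $m$ columns whose pairs $(a_j,b_j)$ are linearly independent within each level. Then the vectors $a_j$, $j\in\mathcal B$, have rank at least $(1-\zeta)m$.*

**Proof.** Different levels use disjoint coordinates, so we bound the dimension of the space of relations $\sum t_ja_j=0$ at one level $i$.

Call a cell $(i,u,\pi)$ *heavy* if more than $d_{iu}$ columns of $\mathcal B$ belong to it. Call an edge *covered* if it has an allowed pair whose two cells are heavy. In a relation, $t_j=0$ for all anchors and for all columns that belong to a cell that is not heavy. The map $(t_j)\mapsto\sum t_jb_j$ is injective on relations by hypothesis, and its image is supported on the covered edges. So the dimension is at most the number of covered edges.

Call $u$ *crowded* if more than $H\deg_i(u)$ columns of $\mathcal B$ belong to its cells at level $i$. A column is counted at no more than two vertices, so at most $2m/H$ edges meet a crowded vertex.

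Every other vertex has at most $H/\eta$ heavy cells. Give it the label of a uniformly random heavy cell, independently, if it has one. Each covered edge with no crowded endpoint is then satisfied with probability at least $(\eta/H)^2$. Hence there are at most $\xi(H/\eta)^2\mu_im$ such edges.

Summing over the levels gives at most $2Nm/H+\xi(H/\eta)^2m=\zeta m$. □

### 5.3 A graded random matrix

Write $\alpha(x)=\alpha_i$ for $x\in I_i$, and define

$$g_i(x)=\frac{(\alpha(x)-c_i)_+}{\beta m},\qquad f_i(x)=\sum_{y=1}^xg_i(y),$$

with $f_i(x)=0$ for $x\le0$. The value $g_i(x)$ is nonincreasing in $i$. By (5.1), $0\le f_i(x)\le1$ for $x\le h_i$.

Let $\delta=n^{-s}$, where the positive integer constant $s$ will be chosen last. Let $G$ be an $m\times D$ matrix of independent standard Gaussians. A column $j$ of level $i$ has *cost* $c_i$ and is defined by

$$V_j=\Delta_i(Ga_j+b_j),\qquad\Delta_i=\operatorname{diag}\big(\delta^{f_i(1)},\dots,\delta^{f_i(h_i)},0,\dots,0\big).$$

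Put $\psi=9/\tau$, which does not depend on $s$. The proof of part (iii) below is a quantitative form of the principle that the orders of magnitude of generic minors are given by optimal assignments, see [15].

**Proposition 5.1.** *With probability $1-o(1)$ as $E\to\infty$, the following hold.*

*(i) All entries of $V$ have modulus at most $n^4$, and all columns have norm at least $n^{-3}$. Under (5.3), $\sigma_{\min}(V)\ge1$.*

*(ii) In the YES case, some set $\mathcal B$ of $m$ columns has cost at most $(1+2\eta)\bar cm$ and $\sigma_{\min}(V_{\mathcal B})\ge n^{-\psi}\delta$.*

*(iii) In the NO case, every set $\mathcal B$ of $m$ columns with cost at most $Cm$ has $\sigma_{\min}(V_{\mathcal B})\le n^{\psi}\delta^{\gamma+\varepsilon}$.*

**Proof.** (i) With probability $1-o(1)$, all entries of $G$ have modulus at most $n$. Those of $V$ are then at most $2n^3+2n^2\le n^4$. Under (5.3) we have $\Delta_N=I$, so the anchors form a matrix $2n^2I+G'$ with $\|G'\|\le n^2$. This gives $\sigma_{\min}(V)\ge1$.

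Since $f_i(1)=O(1/m)$, the first entry of each column is Gaussian with standard deviation at least $1/n$ when $m$ is large. Its modulus is below $n^{-3}$ with probability at most $n^{-2}$. A union bound over the columns finishes (i).

(ii) Fix a satisfying labelling. Let $S$ contain, at every level, the edge columns that agree with it and the auxiliary columns of the cells that it selects. Since $\sum_ud_{iu}=2\eta\mu_im$, the cost of $S$ is $(1+2\eta)\bar cm$.

Let $j\in S$ be the edge column of $x\in I_i$. Then $a_j=\sum t_ka_k$, where $k$ runs over the auxiliary columns of its two cells and $0\le t_k\le2n$. Hence

$$V_j-\sum t_kV_k=\delta^{f_i(x)}e_x .$$

Since $f_i(x)\le1$, we obtain $V_SX=I$ with $\|X\|\le2n^2/\delta$. Choose $\mathcal B\subseteq S$ maximizing $|\det V_{\mathcal B}|$. The entries of $V_{\mathcal B}^{-1}V_S$ have modulus at most $1$, so

$$\|V_{\mathcal B}^{-1}\|=\|V_{\mathcal B}^{-1}V_SX\|\le2n^3/\delta\le n^\psi/\delta .$$

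(iii) List $\mathcal B$ as $j_1,\dots,j_m$, with levels $\ell(1)\le\dots\le\ell(m)$. If $x>h_{\ell(x)}$ for some $x$, the first $x$ columns are supported on fewer than $x$ rows, and $V_{\mathcal B}$ is singular. It is also singular if the pairs $(a_j,b_j)$ are dependent within a level. We may exclude both cases, neither of which depends on $G$.

Put $k=\tau m$ and

$$\nu=\sum_{x=1}^mf_{\ell(x)}(x),\qquad\nu'=\sum_{x=1}^mf_{\ell(x)}(x-k).$$

*Step 1: the determinant is small.* A term of $\det V_{\mathcal B}$ assigns to each row $x$ a column of some level $\ell'(x)$. Its modulus is at most $n^{4m}$ times $\delta$ raised to the power

$$\sum_xf_{\ell'(x)}(x)=\sum_y\sum_{x\ge y}g_{\ell'(x)}(y)\ge\sum_y\sum_{x\ge y}g_{\ell(x)}(y)=\nu .$$

The inequality holds because $\ell(y),\dots,\ell(m)$ are the $m-y+1$ highest levels in $\mathcal B$. Hence

$$|\det V_{\mathcal B}|\le n^{5m}\delta^\nu. \tag{5.5}$$

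*Step 2: a shifted minor is large.* By Lemma 5.2, there is $J\subseteq\{k+1,\dots,m\}$, chosen without reference to $G$, such that the vectors $a_{j_x}$, $x\in J$, are independent and $r=|J|$ satisfies

$$\tau m\le m-r\le(\tau+\zeta)m. \tag{5.6}$$

Let $Z$ be the submatrix of $V$ with columns $j_x$ and rows $x-k$, for $x\in J$ in increasing order.

Apply the Gram–Schmidt process to these vectors $a_{j_x}$, obtaining orthonormal vectors $q_1,\dots,q_r$ and residual lengths $t_1,\dots,t_r$. The Gram determinant is a positive integer, so $\prod t_p\ge1$. The vectors $Gq_p$ are independent standard Gaussians, and column $p$ of $Z$ depends only on $Gq_1,\dots,Gq_p$.

Let $x$ be the $p$-th element of $J$. Within the first $p$ columns of $Z$, the variable $(Gq_p)_{x-k}$ occurs only in $Z_{pp}$. Its coefficient is $t_p\delta^{f_{\ell(x)}(x-k)}$, because $x-k\le h_{\ell(x)}$. Condition on all other entries of $Gq_1,\dots,Gq_p$. The earlier pivots of Gaussian elimination on $Z$ are then fixed, and by induction they are almost surely nonzero. The $p$-th pivot, divided by this coefficient, is a Gaussian of variance $1$.

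Any such Gaussian $Y$ satisfies $\mathbb E|Y|^{-1/2}\le1+4/\sqrt{2\pi}<3$. Multiplying the pivots and using $f_i\ge0$, we get

$$\mathbb E\big(|\det Z|/\delta^{\nu'}\big)^{-1/2}\le3^m .$$

By Markov's inequality,

$$|\det Z|\ge n^{-4m}\delta^{\nu'} \tag{5.7}$$

fails with probability at most $3^mn^{-2m}$. There are at most $n^m$ sets $\mathcal B$, so with probability $1-o(1)$ it holds for all of them.

*Step 3: comparison.* The product of the $r$ largest singular values of $V_{\mathcal B}$ is at least $|\det Z|$. From (5.5) and (5.7),

$$\sigma_{\min}(V_{\mathcal B})^{m-r}\le n^{9m}\delta^{\nu-\nu'} .$$

Now use $g_i(y)\ge(\alpha(y)-c_i)/(\beta m)$, the bound on the cost of $\mathcal B$, and (5.4):

$$\nu-\nu'=\sum_{u=0}^{k-1}\sum_{x>u}g_{\ell(x)}(x-u)\ge k\,\frac{m\bar\alpha-k\max_i|\alpha_i|-Cm}{\beta m}\ge k(\gamma+2\varepsilon).$$

By (5.6) and the last inequality in (5.4),

$$\sigma_{\min}(V_{\mathcal B})\le n^{9/\tau}\,\delta^{\tau(\gamma+2\varepsilon)/(\tau+\zeta)}\le n^\psi\delta^{\gamma+\varepsilon}.\qquad\square$$

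### 5.4 From costs to nonzero entries

**Proof of Theorem 5.1.** Take the parameters of Lemma 5.1 and put $\varepsilon_0=\varepsilon/2$. In part (i), use the smaller of the values obtained for the two measures. Suppose that a $(\rho,\gamma+\varepsilon_0)$-algorithm exists, with constant $d\ge0$ in (2.2). Choose $s$ so that

$$s\varepsilon\ge(t+2)d+(2\psi+11)(\gamma+1)+2\psi+8. \tag{5.8}$$

We work on the event of Proposition 5.1, with $n$ large. In particular, $\|V\|\le n^5$.

*The instance.* For the measure $\lambda$ put $V'=V$. For $\kappa$ put $V'=[V,\ \Gamma I]$ with $\Gamma=\delta^{-\gamma-2}$. Call the added columns *large* and give them cost $K$. Let $\tilde A$ be block diagonal with $q=n^t$ copies of $V'$.

Put $\upsilon=n^{-\lceil s(\gamma+2)\rceil-t-2}$. Replace each entry in the diagonal blocks by a nonzero multiple of $\upsilon$ within distance $2\upsilon$. In each column of cost $c_i$, also set $(c_i-1)m$ entries outside its block equal to $\upsilon$. The resulting matrix $A$ has $qm$ rows and $n'\le n^{t+2}$ columns. A column of cost $c_i$ has count exactly $c_im\le(qm)^{1/t}$, and

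$$\|A-\tilde A\|\le3qn\upsilon\le\delta^{\gamma+2}. \tag{5.9}$$

Take $\Theta=I$ and $\Lambda=n^{2\psi+11}\delta^{-2}$. Only $O(\log n)$ bits of each Gaussian are needed, so the construction takes randomized polynomial time, with an additional failure probability $o(1)$. Dividing $A$ by $\upsilon$ makes its entries polynomially bounded integers and changes neither measure.

For $\lambda$, the singular values of $A$ lie in $[1/2,2n^5]$. Therefore

$$\tfrac14\,\sigma_{\min}(A_{\mathcal B})^{-2}\le\lambda(\mathcal B)\le4n^{10}\sigma_{\min}(A_{\mathcal B})^{-2}. \tag{5.10}$$

For $\kappa$, they lie in $[\Gamma/2,2\Gamma]$. Therefore

$$\tfrac1{16}\le\kappa(\mathcal B)\,\frac{\sigma_{\min}(A_{\mathcal B})^2}{\sigma_{\max}(A_{\mathcal B})^2}\le16. \tag{5.11}$$

*The YES case.* Use the set of Proposition 5.1(ii) in every block. By (5.9), this gives a basis with singular values in $[n^{-\psi}\delta/2,\,2n^5]$. Its measure is at most $\Lambda$ by (5.10) or (5.11), and it has at most $(1+2\eta)\bar c\,qm^2$ nonzeros. With probability at least $2/3$, the algorithm therefore returns a basis with

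$$\operatorname{nnz}(\mathcal B)\le Cqm^2\qquad\text{and measure at most}\qquad(n')^d\Lambda^{\gamma+\varepsilon/2}. \tag{5.12}$$

*The NO case.* Let $\mathcal B$ be any basis with $\operatorname{nnz}(\mathcal B)\le Cqm^2$. Since $C<K$, it does not consist only of large columns.

Suppose first that it contains no large column. If some block does not contribute exactly $m$ columns, $\tilde A_{\mathcal B}$ is singular. Otherwise some block contributes $m$ columns of cost at most $Cm$, and Proposition 5.1(iii) applies. In both situations, (5.9) and Proposition 5.1(i) give

$$\sigma_{\min}(A_{\mathcal B})\le2n^\psi\delta^{\gamma+\varepsilon},\qquad\sigma_{\max}(A_{\mathcal B})\ge n^{-3}/2 .$$

Suppose next that it contains a large column, so that the measure is $\kappa$. It also contains a column that is not large. Then $\sigma_{\max}(A_{\mathcal B})\ge\Gamma/2$ and $\sigma_{\min}(A_{\mathcal B})\le2n^5$.

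In all cases, (5.10) or (5.11) shows that the measure of $\mathcal B$ is at least $n^{-2\psi-7}\delta^{-2(\gamma+\varepsilon)}$. By (5.8), this is at least $n$ times the bound in (5.12).

We can count the nonzeros of the output and approximate its measure within a factor $2$ in polynomial time. This distinguishes the YES case from the NO case with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. □

## 6 CONCLUSIONS

Weighting the columns by a function of their counts, as proposed in [11], is enough for an optimal polynomial time method, provided that a suitable step function is used and the basis is improved by exchanges. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best sparsity ratio at spread $K$ is exactly $\rho_L(K)$, both for $\kappa\le\mathrm{poly}(n)\Lambda^L$ and for $\lambda\le\mathrm{poly}(n)\Lambda^{L-1}$. Under the same assumption, a fixed ratio $\rho>1$ requires and admits the exponent $(1+o(1))\ln K/\ln R$ as $K\to\infty$, where $(R-1)/\ln R=\rho$.

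These are worst-case results, and no numerical performance is claimed. The lower bound uses targets $\Lambda$ that are large powers of $n$, and counts that grow with the dimension. It leaves open the cases of a constant target and of a bounded largest count. Sparsity here refers to the basis matrix itself. The corresponding question for the fill in its LU factors is not addressed.
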